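# Doubly Robust Policy Evaluation by Rerunning the Exploration Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline evaluation of a stationary policy in contextual bandits when the probabilities of the $n$ logged actions were not recorded, but the program that chose them can be run again. Its random seed is lost, so reruns do not reproduce the log, and the missing probabilities can be infeasible to estimate.

We show that the value of reruns depends on whether hidden randomness survives the arrival of rewards. Suppose that the program has bounded importance weights for the target policy, starts each batch of rounds from the log and a fresh seed, and reads the rewards of a batch only after it ends. We give a polynomial-time estimator that uses $N$ reruns per batch. When $N/n\to\infty$, its mean squared error exceeds that of the doubly robust estimator with exact probabilities by at most $o(1/n)$, in every environment and for every reward model. For two actions, each explored with probability at least $1/4$, the minimax mean squared error is of order $1/n+1/N$. If the seed is instead kept across batches, the minimax error with $Q$ black-box queries is of order $1/n+1/\log Q$. Finally, if public-key encryption exists, then for every $\varepsilon>0$ there is a public, efficient learner with constant exploration whose logs no efficient evaluator can use to reach accuracy $n^{-\varepsilon}$ in all environments.

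*Key words and phrases:* Contextual bandits, doubly robust estimators, balancing weights, computational lower bounds.

## 1. Introduction

In a contextual bandit problem, a system repeatedly sees a context, takes an action and learns the reward of that action alone. Ad placement, news recommendation and treatment assignment all have this form. The purpose of *offline policy evaluation* is to use the log of such a system to predict the reward of a different policy.

Dudík, Erhan, Langford and Li (2014) analyzed the *doubly robust* (DR) estimator for this task, allowing the exploration policy to change with the data. The estimator combines a model of the rewards with a model of the action probabilities. Their error bound has a term of order $n^{-1/2}$ and a term equal to the product of the two model errors, which more data does not reduce. They note that large systems seldom supply exact probabilities, and they attribute a bias in their web search experiment to this.

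The operator of such a system does, however, usually have the program. Consider an ad server that trains a network every night from a random initialization, and then serves traffic using randomly salted hashes and frequency caps. Months later, the networks and salts are gone. The pipeline can be rerun on the old contexts, but it produces different networks and different actions. Can such reruns replace the probabilities that were never recorded?

We answer this question for two kinds of programs. Under *restarted* exploration, the program may hide an arbitrary state within a batch, but starts afresh from the log whenever it takes in new rewards. Under a *persistent seed*, it keeps its hidden randomness while it learns. For two actions, each chosen with probability at least $1/4$, and with no accurate reward model, the answers are as follows.

| Available to the evaluator | Minimax mean squared error |
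|---|---|
| Recorded probabilities (classical) | $\Theta(1/n)$ |
| $N$ reruns per batch, restarted exploration | $\Theta(1/n+1/N)$ |
| $Q$ black-box queries, persistent seed | $\Theta(1/n+1/\log Q)$ |

Section 2 reviews earlier work.

In Section 3, we treat restarted exploration. Our estimator never estimates a probability. It places the logged run among the reruns and computes weights for all of them together, by a sequence of least-squares problems. Under the usual coverage condition, it matches DR with perfect logging in each environment, with leading constant one as $N/n\to\infty$.

In Section 4, we treat persistent seeds. Here, accuracy $\epsilon$ costs $\exp(\Theta(1/\epsilon^2))$ queries in the worst case, however long the log is. Assuming public-key encryption, a separation remains when the evaluator can read the code: an $\epsilon$-greedy learner can use its actions to obtain a secret from the environment that an efficient reader of the whole log cannot recover.

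## 2. Prior Work

### 2.1 Unknown Exploration Probabilities

DR estimation comes from the study of missing data (Robins, Rotnitzky and Zhao, 1994). When probabilities are unavailable, it is customary to fit them to the log (Strehl et al., 2010; Kato, Yasui and McAlinn, 2021). Malmir et al. (2026) study this situation in production ad systems. Without restrictions on either the rewards or the probabilities, uniformly consistent estimation is impossible (Robins and Ritov, 1997). The product of model errors is also optimal when only the accuracies of the two models are known (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). These lower bounds do not allow the evaluator to run the exploration program.

### 2.2 Estimation from a Simulated Design

Fattorini (2006) estimates marginal inclusion probabilities by simulating a survey design. The work closest to ours is that of Chen, Valiant and Valiant (2020); see also Brown-Cohen (2021). For a design that does not depend on the outcomes, they use polynomially many simulations and a semidefinite program to come within a factor $\pi/2$, plus a small additive term, of the best worst-case error of any weighting estimator. For a single batch and a deterministic target, a worst-case mean squared error of order $1/n$ under coverage can be deduced from their theorem. Theorem 3.6 adds a comparison with DR in every environment, the optimal number of reruns, and learning between batches. Section 4 shows that no comparable result holds for general outcome-dependent designs.

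We borrow three ideas. Optimizing weights directly is the principle of balancing (Zubizarreta, 2015; Kallus, 2018), although we need no function class for the rewards. Treating the data symmetrically with simulated copies comes from Monte Carlo testing (Besag and Clifford, 1989). Lemma 3.3 adapts the upper barrier of Batson, Spielman and Srivastava (2012).

### 2.3 Hardness of Evaluation

Jajoo (2026) and Luo et al. (2026) prove exponential sample lower bounds for history-dependent logging in partially observed decision processes. Bhattacharya and Sen (2025) find computational barriers under interference. In our hard instances, contexts are IID and the log is statistically sufficient for a root-$n$ rate.

Our cryptographic construction is related in spirit to covert learning (Canetti and Karchmer, 2021). It uses garbled circuits as one-time programs do (Goldwasser, Kalai and Rothblum, 2008), together with a simple form of wiretap coding (Wyner, 1975).

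## 3. Evaluation under Restarted Exploration

### 3.1 Problem Definition

We use the model of Dudík et al. (2014). In round $k=1,\dots,n$, a context $x_k$ is drawn independently from $D$, an action $a_k$ is chosen from a finite set $\mathcal A$, and a reward $r_k\in[0,1]$ is drawn from $D(\cdot|x_k,a_k)$. The first $k$ triples form the history $z_k$. We write $\mu_k(a|x)$ for the probability that $a_k=a$ given $z_{k-1}$ and $x_k=x$. Any hidden randomness is thus averaged over its posterior distribution.

Let $r^*(x,a)$ be the mean reward and $\nu(a|x)$ the target policy. For a function $g(x,a)$, put $g(x,\nu)=\sum_a\nu(a|x)g(x,a)$. We wish to estimate $V=\mathbf E_{x\sim D}[r^*(x,\nu)]$. Let $d$ bound the number of actions in the support of $\nu(\cdot|x)$, so that $d=1$ for deterministic policies. Sums over $a$ run over this support.

A reward model $\hat r(x,a)\in[0,1]$ is fixed in advance and need not be accurate. Define
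$$
\Delta=\hat r-r^*,\qquad e(x,a)=\mathbf E\big[(r-\hat r(x,a))^2\,\big|\,x,a\big],\qquad e_{\hat r}=\mathbf E_{x\sim D}[e(x,\nu)]\le1 .
$$

**Assumption 3.1 (coverage).** With probability one, $\nu(a|x)\le M\mu_k(a|x)$ for all $k,x,a$.

**Assumption 3.2 (restarted exploration).** The rounds are divided in advance into consecutive batches $B(1),B(2),\dots$, and:

(i) for $k\in B(t)$, the function $\mu_k$ does not depend on the rewards in $B(t)$;

(ii) the evaluator can draw *reruns* of each batch, meaning independent action sequences from the conditional law of $(a_k)_{k\in B(t)}$, given the history before the batch and the contexts of the batch.

Assumption 3.2 holds for any program that begins each batch from the log and fresh random bits, and reads the rewards of a batch only after it ends. A rerun is then an ordinary execution. Within a batch, the actions may depend in any way on a hidden state and on earlier contexts and actions. There may be one batch or many. A state saved between batches can be counted as part of the history, with no change in the proofs.

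### 3.2 Existing Approaches

Given estimates $\hat\mu_k$, the DR estimator is
$$
\hat V_{\mathrm{DR}}=\frac1n\sum_{k=1}^n\Big[\hat r(x_k,\nu)+\frac{\nu(a_k|x_k)}{\hat\mu_k(a_k|x_k)}\big(r_k-\hat r(x_k,a_k)\big)\Big].
$$
Our benchmark is its mean squared error when $\hat\mu_k=\mu_k$. The summands minus $V$ are then martingale differences, and Lemma 3.3(i) of Dudík et al. (2014) gives, with $\mathbf V$ denoting variance,
$$
\mathrm{MSE}^*=\frac1{n^2}\sum_{k=1}^n\Big(\mathbf V_{x}[r^*(x,\nu)]+\mathbf E\Big[\sum_a\frac{\nu(a|x_k)^2e(x_k,a)}{\mu_k(a|x_k)}-\Delta(x_k,\nu)^2\Big]\Big)\le\frac{1/4+Me_{\hat r}}{n}. \tag{3.1}
$$
A real system would record probabilities conditional on its hidden state. The same formula applies to them, and by Jensen's inequality its value is no smaller.

There are two natural ways to obtain $\hat\mu_k$, and neither suffices. The first is to average the reruns. Suppose that a hidden fair sign $\zeta$ makes the program play action 1 with probability $1/2+\zeta g(x)/4$, where $g(x)=\pm1$. Averaging gives $\hat\mu_k=1/2$. For the policy that always plays 1, the error of DR then converges to $-\zeta\,\mathbf E[g(x)\Delta(x,1)]/2$, which need not vanish.

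The second is to predict each action from the preceding log. But if the preferred action is a pseudorandom function of the context, keyed by the seed, no efficient predictor approaches the probabilities that the program used. A single program can have both features.

### 3.3 The Rerun Estimator

Algorithm 1 numbers the logged run of a batch as 1 and the reruns as $2,\dots,N$. For each round and action, it computes a vector $u\in\mathbb R^N$ whose $j$th coordinate $u(j)$ serves as the inverse probability in run $j$. We write $\mathbf 1$ for the all-ones vector and $\bar u$ for the mean of the coordinates of $u$. Set
$$
\rho=\sqrt{dn/N},\qquad \gamma=\min\{1,\rho\},\qquad \eta=\rho/n .
$$

**Algorithm 1 (DR-rr).** For each batch, let $(a^1_k)$ be the logged actions, draw reruns $(a^2_k),\dots,(a^N_k)$, and set $A\leftarrow\mathrm{Id}_N$. Then, for each $k$ in the batch, in order:

1. Set
$$
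W\leftarrow(A+\eta\,\mathrm{Id})^{-1},\qquad H\leftarrow W+\frac{d\,W^2}{\eta\operatorname{tr}(W^2)},\qquad R_k\leftarrow(1+\rho)H-\mathrm{Id}.
$$
2. For each $a$ with $\nu(a|x_k)>0$, let $u_{k,a}$ minimize
$$
J_k(u)=\frac{\|u\|^2}{N}+\frac dN(u-\mathbf 1)^\top R_k(u-\mathbf 1)+\frac{2dn}{\gamma}(\bar u-1)^2
$$
over vectors $u$ such that $u(j)=0$ whenever $a^j_k\ne a$.
3. Let the columns of $U$ be a basis of $S_k=\operatorname{span}_a\{u_{k,a}-\mathbf 1\}$, and set
$$
A\leftarrow A+\eta\,\mathrm{Id}-U(U^\top HU)^{-1}U^\top .
$$
The last term is zero if $S_k=\{0\}$.
4. Set $w_k=\sum_a\nu(a|x_k)u_{k,a}(1)$ and $\hat V_k=\hat r(x_k,\nu)+w_k\big(r_k-\hat r(x_k,a_k)\big)$.

Return $\hat V_{\mathrm{rr}}=\frac1n\sum_k\hat V_k$.

The three terms of $J_k$ control the variance of a round, its correlation with earlier rounds of the batch, and its bias. No rewards are needed for the reruns. Apart from the reruns themselves, the algorithm takes $O(ndN^3)$ arithmetic operations.

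### 3.4 Analysis

The analysis rests on three lemmas, proved in Appendix A. The first is a deterministic substitute for the orthogonality of martingale differences. It is essential that $R_k$ is computed before the actions of round $k$ are examined.

**Lemma 3.3.** *For any action sequences, Algorithm 1 is well defined, $R_k\succeq0$, and $\operatorname{tr}R_k\le N(2\rho+\rho^2)$. For every batch and all vectors $f_k\in S_k$,*
$$
\Big\|\sum_{k\in B(t)}f_k\Big\|^2\le\sum_{k\in B(t)}\big(\|f_k\|^2+f_k^\top R_kf_k\big).
$$

The second lemma uses the symmetry among the runs to bound the error by the minimized objectives.

**Lemma 3.4.** *Under Assumption 3.2,*
$$
\mathbf E(\hat V_{\mathrm{rr}}-V)^2\le\frac{1+\gamma}{n^2}\sum_{k=1}^n\Big(\mathbf V_x[r^*(x,\nu)]+\mathbf E\Big[\sum_a\nu(a|x_k)^2e(x_k,a)J_k(u_{k,a})-\Big(1-\frac\gamma n\Big)\Delta(x_k,\nu)^2\Big]\Big).
$$

The third uses the fact that the true inverse probabilities, although unknown, are feasible in Step 2. Let $\mathcal G_t$ be generated by the log and the reruns before batch $t$, together with the contexts of batch $t$.

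**Lemma 3.5.** *Under Assumptions 3.1–3.2, if $k\in B(t)$ and $\nu(a|x_k)>0$, then*
$$
\mathbf E[J_k(u_{k,a})\mid\mathcal G_t]\le\mathbf E\Big[\frac1{\mu_k(a|x_k)}\,\Big|\,\mathcal G_t\Big]+\frac{5dM\max\{\rho,\rho^2\}}{\nu(a|x_k)} .
$$

#### 3.4.1 Finite-sample error bound

**Theorem 3.6.** *Under Assumptions 3.1–3.2, for every environment, every reward model and all $n,N\ge1$,*
$$
\mathbf E(\hat V_{\mathrm{rr}}-V)^2\le\big(1+\min\{1,\rho\}\big)\Big(\mathrm{MSE}^*+\frac{6dMe_{\hat r}}{n}\max\{\rho,\rho^2\}\Big),\qquad\rho=\sqrt{\frac{dn}N}.
$$
*In particular, for a deterministic target, the mean squared error is at most $15M(1/n+1/N)$.*

*Proof.* Substitute Lemma 3.5 into Lemma 3.4 and compare with (3.1). Each round contributes the corresponding term of (3.1), plus at most
$$
5dMe_{\hat r}\max\{\rho,\rho^2\}+(\gamma/n)\,\mathbf E[\Delta(x_k,\nu)^2].
$$
The first claim follows because $\mathbf E[\Delta(x_k,\nu)^2]\le e_{\hat r}$, $\gamma\le\rho$ and $M\ge1$. For $d=1$, use $\max\{\rho,\rho^2\}\le1+n/N$ and the bound in (3.1). ∎

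For fixed $d$ and $M$, the bound is $\mathrm{MSE}^*+o(1/n)$ as $N/n\to\infty$. It does not involve the length of the seed, the number of batches, or the complexity of the program or the rewards.

The estimator also keeps the second protection of DR. If $\hat r=r^*$ and Assumption 3.2(i) holds, identity (A.1) shows that it is unbiased even when the reruns come from the wrong program.

#### 3.4.2 The number of reruns

All our lower bounds use two actions, the target that always plays action 1, and the uninformative model $\hat r\equiv1/2$. They share a device in the style of Robins and Ritov (1997).

Fix $\alpha\in(0,1/4]$. Say that an action *follows* a bit if it equals that bit with probability $1-\alpha$, using a fresh coin. Given a *mask* $b\in\{0,1\}$ and parameters $\sigma_0,\sigma_1\in[-1,1]$, let the reward of action $a$ be Bernoulli with mean
$$
\frac12+\frac{\sigma_a}{2}\big(I[a\ne b]-\alpha\big). \tag{3.2}
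$$

**Lemma 3.7.** *Let $b$ be a fair bit.*

(i) *If $a$ is independent of $b$, then $\mathbf E[r|a]=1/2+\sigma_a(1-2\alpha)/4$.*

(ii) *If $a$ follows $b$, then $(a,r)$ is uniform on $\{0,1\}^2$, whatever $\sigma_0$ and $\sigma_1$ are.*

*Proof.* The probability of $a\ne b$ given $a$ is $1/2$ in the first case. In the second case it is $\alpha$, and $a$ is uniform. ∎

Thus a program that follows the mask explores both actions, yet reveals nothing about the parameters to an observer who lacks the mask.

For $\theta\in[0,1]$, define a random environment $\mathcal T_\theta$ with contexts uniform on a finite set $\mathcal X$. Independently for each $x$, draw a fair mask $b(x)$. Given the mask, draw two independent bits $y(x,0),y(x,1)$ from (3.2), with $\alpha=1/4$ and $\sigma_0=\sigma_1=\theta$. These tables are then fixed, and the reward of $a$ at $x$ is $y(x,a)$. As $|\mathcal X|\to\infty$, the value $V$ tends to $1/2+\theta/8$ in probability, and the logged contexts are distinct with probability tending to one.

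**Theorem 3.8.** *There is an absolute constant $c>0$ such that, for all $n,N\ge1$, any evaluator that knows the program only through $N$ reruns has mean squared error at least $c(1/n+1/N)$ on some single-batch instance with $\mu_k\ge1/4$.*

*Proof.* The term $1/n$ is the usual bound for a Bernoulli mean under uniform exploration.

For the other term, draw the environment from $\mathcal T_\theta$ with $\theta\in\{0,1\}$ and $\mathcal X$ large. With probability $1/(2N)$, a run of the program follows $b(x)$ throughout. Otherwise it plays uniformly. Let $\mathcal E$ be the event that the logged run follows the masks, no rerun does, and the contexts are distinct. This event is independent of the tables and has probability at least $1/(8N)$.

By Lemma 3.7(ii), given $\mathcal E$, the evaluator's view has the same law for both values of $\theta$. For one of them, the estimate therefore lies on the wrong side of $9/16$ with conditional probability at least $1/2$. Also, $|V-1/2-\theta/8|\le1/32$ with probability at least $0.9$. The mean squared error, averaged over tables, is thus at least $0.4/(32^2\cdot8N)$. ∎

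#### 3.4.3 Policy optimization

With enough batches, Theorem 3.6 also yields a guarantee for choosing a policy.

**Corollary 3.9.** *Let Assumption 3.2 hold with $N\ge n$, and let $\Pi$ be a finite class of deterministic policies, each satisfying Assumption 3.1. Suppose that the batches form $G\ge8\ln(|\Pi|/\delta)$ consecutive groups of at least $n_0$ rounds each. Score each policy by the median of its $G$ groupwise DR-rr estimates. With probability at least $1-\delta$, the value of a top-scoring policy is within $22\sqrt{M/n_0}$ of the best in $\Pi$.*

*Proof.* Given the earlier groups, each estimate has mean squared error at most $30M/n_0$. It therefore errs by more than $11\sqrt{M/n_0}$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the estimates do so with probability at most $\exp(-G/8)$. Take a union bound over $\Pi$. ∎

For groups of comparable size and the smallest allowed $G$, this is the familiar rate $\sqrt{M\ln(|\Pi|/\delta)/n}$.

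## 4. Evaluation under a Persistent Seed

### 4.1 Problem Definition

A *seeded program* draws a seed $s$ once, and chooses $a_k$ from a distribution $\mu(\cdot|x_k,z_{k-1},s)$. The seed is not logged. We assume coverage for every seed: $\nu(a|x)\le M\mu(a|x,z,s)$.

A *black-box evaluator* has access to copies of the program with fresh, independent, hidden seeds $s_1,s_2,\dots$. A query names a copy $i$, a history $z$ and a context $x$, and returns the exact vector $\mu(\cdot|x,z,s_i)$. Queries may be adaptive and histories may be invented. The evaluator can therefore rerun a copy, rewind it, or feed it the real log. It cannot directly sample a seed from the posterior given the log, which is what Assumption 3.2(ii) would now require.

### 4.2 An Evaluator with a Logarithmic Rate

A short prefix of the log can be handled by brute force.

**Theorem 4.1.** *With $K\ge2$ actions and $Q\ge2$ queries, there is a black-box evaluator with mean squared error at most $CM(1/n+\ln K/\ln Q)$, where $C$ is an absolute constant.*

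*Proof.* Let $N=\lfloor\sqrt Q\rfloor$ and $m=\min\{n,\lfloor\frac12\log_KN\rfloor\}$. The claim is trivial if $m=0$. Consider the surrogate program whose seed is uniform on $s_1,\dots,s_N$. By Bayes' rule, $Nm\le Q$ queries determine its history-conditional probabilities along the first $m$ logged rounds. Use them in DR with $\hat r\equiv0$ on these rounds, and clip the result to $[0,1]$. Output 0 if the log is impossible under the surrogate. Had the surrogate produced the log, the mean squared error would be at most $M/m$.

Now condition on the contexts and on a reward drawn in advance for every round and action. Each seed defines a distribution $p_s$ on $\mathcal A^m$. Let $p=\mathbf E_s[p_s]$. Since $\mathbf V_s[p_s(\mathbf a)]\le p(\mathbf a)$,
$$
\mathbf E\sum_{\mathbf a\in\mathcal A^m}\Big|\frac1N\sum_ip_{s_i}(\mathbf a)-p(\mathbf a)\Big|\le\sum_{\mathbf a}\sqrt{p(\mathbf a)/N}\le\sqrt{K^m/N}\le N^{-1/4}.
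$$
The squared error is at most 1, so its true mean is at most $M/m+N^{-1/4}$. ∎

### 4.3 A Matching Lower Bound

In the worst case, the rest of the log adds nothing.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $Q\ge2$, and every black-box evaluator making at most $Q$ queries, there are an environment and a two-action seeded program, with $\mu(a|x,z,s)\ge1/4$ throughout, such that*
$$
\mathbf P\Big[\,|\hat V-V|\ge\frac{c}{\sqrt{\min\{n,\ln Q\}}}\,\Big]\ge\frac13 .
$$

To construct the program, let $m=\lceil5000\ln(100Q)\rceil$ and draw the environment from $\mathcal T_\theta$. The seed is a uniformly random function $s:\mathcal X\to\{0,1\}$. For a history of length at least $m$, let $T=\{k\le m:a_k=s(x_k)\}$. The history *passes for $s$* if:

1. $x_1,\dots,x_m$ are distinct, and $r_k=y(x_k,a_k)$ for all $k\le m$;
2. $|T|\ge0.7m$;
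3. $\sum_{k\in T}\big(I[a_k=b(x_k)]-\frac12\big)\le0.01m$.

With $\alpha=1/4$, the program follows $b(x)$ if its history passes, and follows $s(x)$ otherwise. It has only two batches, since it reads rewards only once, after round $m$.

The real history almost always passes. To learn anything about the masks, the evaluator must produce a passing history for another seed. It could try the replay method of Li et al. (2011), keeping those records that agree with the new seed. But too few of the first $m$ records agree, and the later ones are correlated with the masks, which condition 3 detects.

To make this precise, define an *ideal experiment*. In it, the logged run follows $s(x)$ up to round $m$ and $b(x)$ afterward, and every query is answered as though its history had not passed.

**Lemma 4.3.** *Let $0\le\theta\le0.01$. Given that the logged contexts are distinct, the real and ideal experiments can be coupled to agree with probability at least $0.96$.*

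The proof is in Appendix B.

*Proof of Theorem 4.2.* Let $m'=\min\{m,n\}$ and $\theta_1=0.01/\sqrt{m'}$. We compare $\theta=0$ with $\theta=\theta_1$. Choose $\mathcal X$ so large that the logged contexts are distinct with probability at least $0.99$, and $|V-1/2-\theta/8|\le\theta_1/32$ with probability at least $0.99$.

In the ideal experiment with distinct contexts, Lemma 3.7 shows that $\theta$ affects the evaluator's view only through $m'$ independent rewards with mean $1/2+\theta/8$. The Kullback–Leibler divergence between the two views is at most $m'\theta_1^2/16$. By Pinsker's inequality, their total variation distance is at most $0.002$. By Lemma 4.3, the distance between the real views is below $0.1$.

Suppose that the error were below $\theta_1/32$ with probability above $2/3$ on every instance. Comparing $\hat V$ with $1/2+\theta_1/16$ would then distinguish the views with advantage at least $1/3-0.02$, a contradiction. Finally, $m'=O(\min\{n,\ln Q\})$. ∎

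### 4.4 Programs with Public Code

The preceding program contains secret tables. We now give one that is public and is the same for all the hard environments. We assume public-key encryption that is semantically secure against polynomial-size circuits. Let $\lambda$ be the security parameter.

**Theorem 4.4.** *Suppose that such encryption exists, and fix $\varepsilon\in(0,1)$. There are a polynomially bounded sample size $n=n(\lambda)\ge\lambda$ and a polynomial-time two-action seeded program, with $\mu(a|x,z,s)\ge1/100$ throughout, such that:*

(i) *DR with $\hat r\equiv0$ has mean squared error at most $100/n$ in every environment, if it uses either recorded probabilities or the $\mu_k$ obtained by enumerating all seeds;*

(ii) *for every polynomial-time evaluator given the code and the log, and all large $\lambda$, there is an environment with binary rewards in which $\mathbf P[|\hat V-V|\ge n^{-\varepsilon}]\ge1/3$.*

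The idea is that the program spells out a public key through its actions. The rewards return an encryption, under that key, of a secret that determines the masks. Continued exploration would eventually let the evaluator read the reply to a public key of its own. The program prevents this by masking the contexts that carried the reply, using a second secret obtained from rarer contexts, and so on for logarithmically many levels.

We use two standard tools. Both exist if one-way functions do, and hence under our assumption.

*Pseudorandom functions* (Goldreich, Goldwasser and Micali, 1986; Håstad et al., 1999). There are efficient functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ such that, for a uniform $\kappa\in\{0,1\}^\lambda$, oracle access to $F_\kappa$ is computationally indistinguishable from access to a random function.

*Garbled circuits* (Yao, 1986; Bellare, Hoang and Rogaway, 2012). A circuit $C$ with $\ell$ inputs can be efficiently turned into a random string $\tilde C$ and $\lambda$-bit labels $\mathrm{lab}_{w,a}$, for $w\le\ell$ and $a\in\{0,1\}$. For each input $p$, the tuple $(\tilde C,(\mathrm{lab}_{w,p_w})_w)$ efficiently reveals $C(p)$, except with negligible probability. This tuple is computationally indistinguishable from the output of an efficient simulator given only $\lambda$, $C(p)$ and the dimensions of $C$.

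**Parameters.** Let $\ell$ be the length of a public key, let $\alpha=1/100$, and set
$$
G=\ell\lambda^2,\quad\tau=\lceil20\ln G\rceil,\quad m=4\ell\lambda G\tau,\quad L=\lceil\varepsilon^{-1}\log_2m\rceil,\quad t_j=2^{j-1}m,\quad n=t_{L+1}.
$$
Then $L=O(\log\lambda)$ and $m\le n^\varepsilon$.

**Environment.** Draw independent uniform keys $\kappa_1,\dots,\kappa_{L+1}$. For $j\le L$, let $C_j$ map a public key to an encryption of $\kappa_j$ under it, with independent encryption coins built in. Garble these circuits independently. For every $j\le L$, $w\le\ell$, $i\le\lambda$ and $a$, draw signs $\sigma_{j,w,i,g,a}$, $g\le G$, called *shares*. They are uniform subject to their product being $(-1)^v$, where $v$ is bit $i$ of the label $\mathrm{lab}_{w,a}$ of $C_j$.

A context consists of $\tilde C_1,\dots,\tilde C_L$ and four independent components:

- a *level*, equal to $j\in\{1,\dots,L\}$ with probability $2^{-j-1}$ and to $0$ otherwise;
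- a uniform *cell* $(w,i,g)$;
- a uniform sign $\zeta$;
- a uniform string $\xi\in\{0,1\}^\lambda$.

At level $j$, rewards are drawn from (3.2) with mask $F_{\kappa_{j+1}}(\xi)$. The parameters are $\sigma_0=\sigma_1=\theta$ at level 0, and $\sigma_a=\zeta\sigma_{j,w,i,g,a}$ at level $j\ge1$. A given cell of level $j\ge1$ has probability $\tau/t_j$ in each round.

**Program.** The seed is a key pair $(pk,sk)$. Level $j$ is *open* in rounds $k\le t_{j+1}$ and *closed* afterward. At an open level, the program follows the bit $pk_w$. At a closed level $j$, it follows $F_{\hat\kappa_{j+1}}(\xi)$.

The key $\hat\kappa_j$ is computed from the first $t_j$ records. For each cell of level $j$, the program estimates the share for action $pk_w$ by a majority vote of $\zeta(2r-1)$ over the records with that level, cell and action. It multiplies the shares to obtain labels, evaluates $\tilde C_j$, and decrypts with $sk$. If a step fails, it uses the zero key.

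Call a key *balanced* if $|\mathbf P_\xi[F_\kappa(\xi)=0]-1/2|\le0.01$. Define the *ideal log* by keeping the contexts and generating the records as follows. At open levels, the action follows $pk_w$ and the reward has the mean in Lemma 3.7(i). At closed levels, $(a,r)$ is uniform. The next two lemmas, proved in Appendix C, hold for any $\theta=\theta(\lambda)\in[0,1]$. Probabilities include the draw of the environment.

**Lemma 4.5.** *With probability $1-o(1)$, all keys are balanced and $\hat\kappa_j=\kappa_j$ for $j=1,\dots,L$.*

**Lemma 4.6.** *Every polynomial-size distinguisher has advantage $o(1)$ between the real log and the ideal log.*

*Proof of Theorem 4.4.* For (i), both kinds of probabilities are at least $1/100$. The summands of DR then have conditional mean $V$ and conditional second moment at most 100.

For (ii), compare $\theta=0$ with $\theta=\theta_1=1/(2\sqrt m)$. Because of the sign $\zeta$, the mean reward at each level $j\ge1$ is exactly $1/2$. Hence $V=1/2$ when $\theta=0$. Level 0 has probability at least $1/2$, so $V\ge1/2+\theta_1/10$ when $\theta=\theta_1$ and $\kappa_1$ is balanced.

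In the ideal log, $\theta$ affects only the level-0 rewards among the first $m$ rounds. The divergence between the two ideal logs is at most $m\theta_1^2/4$, so their total variation distance is below $0.18$. By Lemma 4.6, comparing an efficient estimate with $1/2+\theta_1/20$ distinguishes the two real logs with advantage at most $0.18+o(1)$.

An evaluator with error below $\theta_1/20$ with probability above $2/3$ in every environment would have advantage at least $1/3-o(1)$. This is impossible for large $\lambda$, and for large $\lambda$ we also have $\theta_1/20\ge n^{-\varepsilon/2}/40\ge n^{-\varepsilon}$. ∎

## 5. Conclusions

Under coverage, reruns can replace recorded probabilities whenever the exploration program restarts, or saves its state, each time it takes in rewards. With enough reruns, the loss in mean squared error is of lower order, even when neither the rewards nor the probabilities can be modeled. When hidden randomness persists through learning, there is no efficient general substitute for recorded probabilities with a polynomial rate. This holds unconditionally for black-box methods, and for all methods if public-key encryption exists.

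The hard programs are artificial, and particular learners may be much easier. Our positive results require a faithful simulator and a stationary target. Efficient policy optimization from a single batch, at the rate of Corollary 3.9, remains open.

## Appendix A: Proofs of Lemmas 3.3–3.5

*Proof of Lemma 3.3.* We show by induction that $A\succ0$ and $\operatorname{tr}A^{-1}\le N$. Both hold at the start of a batch.

Suppose that they hold before round $k$, and let $g=\eta\operatorname{tr}(W^2)$. Every eigenvalue $c$ of $A$ satisfies $1/c-1/(c+\eta)\ge\eta/(c+\eta)^2$, so
$$
\operatorname{tr}W+g\le\operatorname{tr}A^{-1}\le N .
$$
Each earlier update added $\eta\,\mathrm{Id}$ and subtracted a positive semidefinite matrix. Hence $A+\eta\,\mathrm{Id}\preceq(1+\rho)\mathrm{Id}$, and $H\succeq W\succeq\mathrm{Id}/(1+\rho)$. It follows that $R_k\succeq0$, and that $J_k$ is strictly convex with a unique constrained minimizer. Moreover,
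$$
\operatorname{tr}H\le N+d/\eta=N(1+\rho),
$$
which gives the bound on $\operatorname{tr}R_k$.

Since $U^\top(H-W)U=(d/g)\,U^\top W^2U\succ0$, the Woodbury identity shows that the updated $A$ has inverse
$$
W+\frac gd\,WU(U^\top W^2U)^{-1}U^\top W .
$$
The matrix multiplying $g/d$ is an orthogonal projection of rank at most $d$. This inverse is therefore positive definite, with trace at most $\operatorname{tr}W+g\le N$. The induction is complete.

Let $H_k$ be the matrix $H$ of round $k$, and let $P_k$ be the matrix subtracted in Step 3. Positivity of the final $A$ gives $\sum_{k\in B(t)}P_k\preceq(1+\rho)\mathrm{Id}$. For $f_k=Uc\in S_k$ and any vector $v$, the Cauchy–Schwarz inequality gives
$$
v^\top f_k=(U^\top v)^\top c\le(v^\top P_kv)^{1/2}(f_k^\top H_kf_k)^{1/2}.
$$
Sum over $k$, apply Cauchy–Schwarz again, and maximize over unit vectors $v$. We obtain $\|\sum_kf_k\|^2\le(1+\rho)\sum_kf_k^\top H_kf_k$, which is the claim. ∎

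*Proof of Lemma 3.4.* Let $\mathcal H_t$ be $\mathcal G_t$ together with all $N$ action sequences of batch $t$. Let $\mathcal F_t$ contain everything through the end of batch $t$. Given $\mathcal F_{t-1}$, the law of the logged batch factors as
$$
\prod_kD(x_k)\cdot\prod_k\mu_k(a_k|x_k)\cdot\prod_kD(r_k|x_k,a_k),
$$
and by Assumption 3.2(i) the middle product does not involve the rewards of the batch. Consequently:

- given $\mathcal F_{t-1}$, the contexts are IID from $D$;
- given $\mathcal G_t$, the $N$ action sequences are IID;
- given $\mathcal H_t$, the rewards are independent, with laws $D(\cdot|x_k,a_k)$.

All weights are bounded, because $J_k(u_{k,a})\le J_k(0)$.

Put $c_{k,a}=-\nu(a|x_k)\Delta(x_k,a)$, $\beta_k=\sum_ac_{k,a}=-\Delta(x_k,\nu)$, and $f_k=\sum_ac_{k,a}(u_{k,a}-\mathbf 1)\in S_k$. Since $u_{k,a}(1)=0$ for $a\ne a_k$,
$$
\hat V_k=r^*(x_k,\nu)+f_k(1)+w_k\big(r_k-r^*(x_k,a_k)\big). \tag{A.1}
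$$
Thus $n(\hat V_{\mathrm{rr}}-V)=\sum_t(X_t+Y_t+Z_t)+\sum_k\bar f_k$, where, with sums over $k\in B(t)$,
$$
X_t=\sum_k\big(r^*(x_k,\nu)-V\big),\quad Y_t=\sum_k\big(f_k(1)-\bar f_k\big),\quad Z_t=\sum_kw_k\big(r_k-r^*(x_k,a_k)\big).
$$

Steps 1–3 commute with permutations of the runs. Given $\mathcal G_t$, the vector $\sum_{k\in B(t)}f_k$ therefore has exchangeable coordinates, and $\mathbf E[Y_t|\mathcal G_t]=0$. Hence $X_1,Y_1,Z_1,X_2,\dots$ are martingale differences. Using $(p+q)^2\le(1+\gamma)(p^2+q^2/\gamma)$, we get
$$
n^2\,\mathbf E(\hat V_{\mathrm{rr}}-V)^2\le(1+\gamma)\Big(\sum_t\mathbf E[X_t^2+Y_t^2+Z_t^2]+\frac n\gamma\sum_k\mathbf E\bar f_k^{\,2}\Big). \tag{A.2}
$$

We have $\sum_t\mathbf EX_t^2=n\mathbf V_x[r^*(x,\nu)]$. Exchangeability and Lemma 3.3 give
$$
\mathbf EZ_t^2=\sum_{k\in B(t)}\mathbf E\sum_a\nu(a|x_k)^2\,\mathbf V[r|x_k,a]\,\frac{\|u_{k,a}\|^2}{N},
$$
$$
\mathbf EY_t^2\le\frac1N\mathbf E\Big\|\sum_{k\in B(t)}f_k\Big\|^2\le\frac1N\sum_{k\in B(t)}\mathbf E\big[\|f_k\|^2+f_k^\top R_kf_k\big].
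$$
For fixed $k$, the vectors $u_{k,a}$ have disjoint supports, so
$$
\frac{\|f_k\|^2}N=\sum_ac_{k,a}^2\frac{\|u_{k,a}\|^2}N-\beta_k^2-2\beta_k\bar f_k\le\sum_ac_{k,a}^2\frac{\|u_{k,a}\|^2}N-\Big(1-\frac\gamma n\Big)\beta_k^2+\frac n\gamma\bar f_k^{\,2}.
$$
Since $f_k$ is a sum of at most $d$ terms,
$$
f_k^\top R_kf_k\le d\sum_ac_{k,a}^2(u_{k,a}-\mathbf 1)^\top R_k(u_{k,a}-\mathbf 1),\qquad\bar f_k^{\,2}\le d\sum_ac_{k,a}^2(\bar u_{k,a}-1)^2 .
$$
After substitution in (A.2), the coefficient of $c_{k,a}^2$ is exactly $J_k(u_{k,a})$. The coefficient of $\nu(a|x_k)^2\mathbf V[r|x_k,a]$ is $\|u_{k,a}\|^2/N\le J_k(u_{k,a})$. The lemma follows from $e(x,a)=\Delta(x,a)^2+\mathbf V[r|x,a]$. ∎

*Proof of Lemma 3.5.* Condition on $\mathcal G_t$ and on the actions of all runs before round $k$. This fixes $R_k$. The events $\{a_k^j=a\}$ are then independent, with probabilities $p_j\ge\nu(a|x_k)/M$, and $p_1=\mu_k(a|x_k)$.

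The vector $u^\circ(j)=I[a_k^j=a]/p_j$ is feasible in Step 2. Its coordinates are independent, with mean 1 and variance at most $M/\nu(a|x_k)$. The conditional expectation of $J_k(u_{k,a})\le J_k(u^\circ)$ is therefore at most
$$
\frac1N\sum_j\frac1{p_j}+\frac{M}{\nu(a|x_k)}\Big(\frac{d\operatorname{tr}R_k}{N}+\frac{2dn}{\gamma N}\Big).
$$
By Lemma 3.3, the expression in parentheses is at most $d(2\rho+\rho^2)+2\rho^2/\gamma\le5d\max\{\rho,\rho^2\}$. Given $\mathcal G_t$, the $p_j$ are identically distributed, which completes the proof. ∎

## Appendix B: Proof of Lemma 4.3

We may assume that the evaluator uses only $s_1,\dots,s_Q$. Run both experiments on the same randomness. They agree unless, in the ideal experiment, the logged history reaches length $m$ and fails for $s$, or some query passes.

The logged history satisfies condition 1. Its $|T|$ is binomial with parameters $m$ and $3/4$. Given $T$, the indicators in condition 3 are independent fair bits. By Hoeffding's inequality, the logged history fails with probability at most $\exp(-m/200)+\exp(-m/5000)$.

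Call a pair $(x,a)$ *early* if it occurs in the first $m$ logged rounds, *late* if it occurs afterward, and *unseen* otherwise. Each $s_i$ is independent of the log. Except with probability $Q\exp(-m/200)$, for every $i\le Q$ at most $0.55m$ early pairs satisfy $a=s_i(x)$.

Condition on a log and seeds $s_1,\dots,s_Q$ with this property, and on the evaluator's coins. All queries of the ideal experiment are now fixed. The table rows $(b(x),y(x,0),y(x,1))$ remain independent across $x$, since each record involves only its own row.

For a pair $(x,a)$ and a claimed reward $r$, let $\chi=I[a=b(x)]$ and
$$
\phi=\mathbf E\big[\exp\big(-0.1(\chi-\tfrac12)\big)\,I[r=y(x,a)]\big].
$$
Before the logged reward is taken into account, $\chi$ has mean $1/2$ for an early pair and $3/4$ for a late pair. By (3.2) and Bayes' rule, observing the reward multiplies this mean by at least
$$
\frac{1/2-\theta/8}{1/2+\theta/8}\ge1-\frac\theta2 .
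$$
Hoeffding's lemma then gives $\phi\le\exp(0.00175)$ for an early pair, and $\phi\le\exp(0.00175-0.025)$ for a late pair. For an unseen pair, $y(x,a)$ takes each value with probability at most $0.51$, even given $b(x)$. So $\phi\le0.51\exp(0.05)$, and the bound for late pairs holds as well.

A query can pass only if its first $m$ contexts are distinct and $|T|\ge0.7m$. At least $0.15m$ of the pairs indexed by $T$ are then late or unseen. By independence and Markov's inequality, conditions 1 and 3 both hold with probability at most
$$
\exp(0.001m)\prod_{k\in T}\phi_k\le\exp\big((0.001+0.00175-0.00375)m\big)=\exp(-m/1000).
$$
Summing over the $Q$ queries and the earlier exceptional events gives at most $(2Q+2)\exp(-m/5000)\le0.04$. ∎

## Appendix C: Proofs of Lemmas 4.5 and 4.6

*Proof of Lemma 4.5.* A key is unbalanced with negligible probability, since otherwise sampling would distinguish $F_\kappa$ from a random function. Fix a seed and an environment with balanced keys, and consider a cell of level $j\ge1$.

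This level is open throughout the first $t_j$ rounds. Independently of the other rounds, each of them therefore casts a vote on the cell with probability $\pi=0.99\tau/t_j$. At an open level the action is independent of $\xi$, so by (3.2) a vote is correct with probability $p\ge1/2+(0.49-0.01)/2=0.74$. By the Chernoff bound, the correct votes fail to form a strict majority with probability at most
$$
\Big(1-\pi\big(1-2\sqrt{p(1-p)}\big)\Big)^{t_j}\le\exp(-\tau/10)\le G^{-2}.
$$
A union bound over the $L\ell\lambda G$ cells gives $L/\lambda=o(1)$. If all the estimated shares are right, the program holds the labels for the input $pk$. Evaluation and decryption then return $\kappa_j$, except with negligible probability. ∎

*Proof of Lemma 4.6.* By Lemma 4.5, we may give the program the true keys, at a cost of $o(1)$ in total variation. After this change, $sk$ is unused, and no action depends on earlier records.

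For $0\le j\le L+1$, let $\mathsf H_j$ be the log in which levels $j,\dots,L$ follow the ideal rules and the lower levels follow the real rules. Then $\mathsf H_{L+1}$ is the log just described, and $\mathsf H_0$ is the ideal log. It suffices to show that $\mathsf H_{j+1}$ and $\mathsf H_j$ are computationally indistinguishable for $0\le j\le L$. They differ only at level $j$, whose masks use $\kappa_{j+1}$.

If $j=L$, this key has no other use. If $j<L$, it also enters $\tilde C_{j+1}$ and the shares of level $j+1$, a level that is ideal in both logs. We remove this dependence from both logs in three steps.

*Step 1: unused labels.* In an ideal level, a share matters only if its cell and action occur while the level is open. Which pairs occur is independent of the shares. For a fixed $(w,i,g)$ at level $j+1$, the action $1-pk_w$ never occurs in the $2t_{j+1}$ open rounds with probability
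$$
(1-\alpha\tau/t_{j+1})^{2t_{j+1}}\ge\exp(-\tau/40)\ge\tfrac12G^{-1/2}.
$$
Occupancy indicators in independent trials are negatively associated, so the probability that several bins are all occupied is at most the product of their individual probabilities (Dubhashi and Ranjan, 1998). For fixed $(w,i)$, all $G$ of these pairs therefore occur with probability at most $\exp(-\sqrt G/2)$.

Any $G-1$ shares of a bit are independent uniform signs. At a negligible cost $\ell\lambda\exp(-\sqrt G/2)$, we may thus replace all level-$(j+1)$ shares for the actions $1-pk_w$ by independent uniform signs. The log now depends on the garbling of $C_{j+1}$ only through $\tilde C_{j+1}$ and the labels for $pk$.

*Step 2: garbling.* Replace this tuple by the simulator's output on $C_{j+1}(pk)$, which is a fresh encryption of $\kappa_{j+1}$. The rest of the log can be generated efficiently, so the change is undetectable.

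*Step 3: encryption.* Replace that ciphertext by an encryption of the zero string. Since $sk$ is unused, semantic security makes this change undetectable too.

Now, for every $j\le L$, the key $\kappa_{j+1}$ enters the modified $\mathsf H_{j+1}$ only through calls to $F_{\kappa_{j+1}}$ at level $j$. Replace this function by a random one. The strings $\xi$ are distinct except with probability $n^22^{-\lambda}$, and the masks are then independent fair bits. By Lemma 3.7, the records of level $j$ have exactly the ideal law, so we have reached the modified $\mathsf H_j$. Summing over the $L+1$ levels proves the lemma. ∎
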